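# Exact Stochastic Gradient Monte Carlo Samplers without Gradient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise deterministic samplers can use one data point per iteration and still leave the posterior invariant, provided that every stochastic gradient obeys a known bound. Stochastic gradient Langevin dynamics and stochastic gradient piecewise deterministic samplers need no bound, but are biased. We determine what can be achieved with neither a bound nor a bias. For targets on $\mathbb R^d$ with exponential or lighter tails, we construct a Markov chain that samples the target exactly in equilibrium, using only unbiased gradient estimates with a polynomially growing moment of order $p>1$. It converges at rate $n^{-a}$ whenever
$$p>\frac{d}{(1+a)^{-1}+(d-1)(1-a)_+}.$$
Below this threshold no exact sampler attains that rate, whatever auxiliary variables or stored data it uses, even for well-conditioned log-concave targets. With sub-Gaussian noise every polynomial rate is attainable, but for $d\ge3$ no sampler is both exact and geometrically ergodic for all such noise.

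**Keywords**: Exact approximation; MCMC; Poisson estimator; Polynomial ergodicity; Sign problem; Stochastic gradients; Sub-sampling

## 1 Introduction

When a log-posterior is a sum over many observations, it is much cheaper to estimate its gradient from a sub-sample than to evaluate it. Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) inserts such an estimate into a discretised diffusion. It needs little knowledge of the model, but at a fixed step size it has the wrong stationary distribution.

Samplers based on piecewise deterministic Markov processes (PDMPs) avoid this bias (Bouchard-Côté et al., 2018; Bierkens et al., 2019). They are simulated by thinning, which requires a bound that holds for every possible value of the gradient estimate. Such bounds can be hard to derive, and for unbounded noise they do not exist. Pakman et al. (2017) therefore estimate the bound, and Fearnhead et al. (2024) replace thinning by an Euler scheme, the stochastic gradient PDMP (SG-PDMP). Both methods give up exactness.

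There are reasons to suspect that this loss is unavoidable. Pseudo-marginal MCMC (Andrieu and Roberts, 2009) needs a non-negative unbiased estimate of the density. Jacob and Thiery (2015) proved that unrestricted unbiased estimates of a number cannot be turned into a non-negative unbiased estimate of its exponential. The usual alternative is to accept samples with negative weights (Lyne et al., 2015). Their theorem does not, however, decide whether some other Markov chain can be exact.

We show that one can, and we find the best possible convergence rate. A moment of any order $p>1$ suffices for exactness, and the size of that moment need not be known. The optimal polynomial exponent is $p/d-1$ when $p\ge2d$, and follows a different formula when $p<2d$. Even sub-Gaussian noise rules out geometric ergodicity when $d\ge3$. The negative results hold for arbitrary state spaces, so adding momentum, thermostats or running estimates of the noise to SGLD or an SG-PDMP does not avoid them.

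The closest quantitative work concerns approximate sampling. Chen et al. (2026) reach total variation error $\delta$ with $\operatorname{polylog}(1/\delta)$ light-tailed stochastic gradients. They also show that order $\delta^{-1/(p-1)}$ queries are needed under a $p$th moment bound. Ou and Wang (2026) obtain matching bounds for finite variance in fixed dimension. The exponent $p-1$ agrees with ours when $d=1$, but for $d\ge2$ exact chains face a strictly stronger obstruction. Johndrow et al. (2020) give a different type of lower bound, on how the cost of sub-sampling MCMC grows with the size of a finite dataset.

The closest construction is that of Fearnhead et al. (2010). They add independent estimates of finitely many particle weights until all the totals are positive, and then use Wald's identity. The resulting constant depends on the particle locations. We apply their device to an estimate of an entire function on $\mathbb R^d$, which makes the constant the same at every location. The main task is to build this estimate from noisy gradients at finitely many points while controlling its negative part uniformly.

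Section 2 defines the class of samplers and states the results. Section 3 describes the exact sampler. Section 4 presents the example behind the lower bounds and explains the threshold informally. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Stochastic gradient samplers

Let $\pi(x)\propto e^{-U(x)}$ with $U\in C^1(\mathbb R^d)$. An *oracle* answers a query at $x$ with a fresh random vector $G(x)$ satisfying $\mathbb E G(x)=\nabla U(x)$. For $p>1$, let $\mathcal O_p$ be the class of oracles for which there are constants $c,C>0$ such that
$$U(x)\ge c|x|-C,\qquad \mathbb E|G(x)|^p\le C(1+|x|)^C,\qquad x\in\mathbb R^d. \tag{1}$$
These constants are not given to the sampler, and $U$ need not be convex.

### 2.1 Exactness and rates

A *sampler* is a time-homogeneous Markov chain $(Z_n)$ on a standard Borel space, started at a fixed state $z_0$. The state $Z_n$ determines a query point. The next state is drawn from a fixed kernel given $Z_n$ and the oracle's answer. The state also determines a report $X_n\in\mathbb R^d\cup\{\dagger\}$, where $\dagger$ means that nothing is reported. None of these rules depends on the oracle.

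A step may be idle, meaning that its answer is ignored. An iteration that needs several gradients is spread over several steps, with random idle steps if these are needed to avoid periodicity. SGLD and the SG-PDMPs are samplers in this sense.

Write $P$ for the transition kernel under a given oracle and $\|\cdot\|$ for total variation distance. The sampler is *exact at rate* $\rho_0(n)$ if $P$ has an invariant probability measure $\mu$ with the following properties. Under $\mu$, a report is made with positive probability and its conditional law is $\pi$. Moreover,
$$\Delta(n):=\|P^n(z_0,\cdot)-\mu\|+\int\|P^n(z,\cdot)-\mu\|\,\mu(\mathrm dz)=O(\rho_0(n)). \tag{2}$$
The second term is the $\beta$-mixing coefficient of the chain. The constant in (2) may depend on the oracle.

### 2.2 Main results

For $a>0$ put
$$s=1+a,\qquad \alpha=(1-a)_+,\qquad p_*(a,d)=\frac{d}{1/s+(d-1)\alpha}.$$
As $a$ ranges over $(0,\infty)$, $p_*$ increases continuously from $1$ to $\infty$.

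**Theorem 2.1.** *Let $d\ge1$, $p>1$ and $a>0$.*

*(i) If $p>p_*(a,d)$, there is a sampler, depending only on $(d,p,a)$, that is exact at rate $n^{-a}$ for every oracle in $\mathcal O_p$.*

*(ii) If $p<p_*(a,d)$, there is no such sampler. This remains true if $\mathcal O_p$ is restricted to oracles with $\frac12 I\preceq\nabla^2U\preceq 2I$ and $\sup_x\mathbb E|G(x)-\nabla U(x)|^p\le1$.*

Thus an exact sampler exists for every $p>1$ and every $d$. The optimal exponent is $p-1$ when $d=1$, and $p/d-1$ when $p\ge2d$. For fixed $p$ it tends to $1-1/p$ as $d\to\infty$. With finite variance it is $1$ in dimension one and $(\sqrt5-1)/2$ in dimension two.

**Theorem 2.2.** *(i) There is a sampler, depending only on $d$, that is exact at rate $n^{-a}$ for every $a>0$ and every oracle in $\bigcap_{p>1}\mathcal O_p$.*

*(ii) Let $\gamma>2/d$. No sampler is exact at rate $\exp(-n^\gamma)$ for all oracles with $\frac12 I\preceq\nabla^2U\preceq2I$ and $\sup_x\mathbb E\exp(|G(x)-\nabla U(x)|^2)\le2$.*

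For $d\ge3$ we may take $\gamma<1$. Any sampler that is exact on this class therefore fails, for some member of it, to satisfy a bound $\|P^n(z,\cdot)-\mu\|\le V(z)\varrho^n$ with $\varrho<1$, $V(z_0)<\infty$ and $\mu(V)<\infty$.

Appendix A proves the positive statements and Appendix B the negative ones.

### 2.3 Samplers that store data

In sub-sampling, $G=\nabla\widetilde U$ for a random function $\widetilde U$ determined by a data point, and the same point can be used repeatedly. The lower bounds allow for this.

A *sampler with storage* has a state consisting of a control variable and a finite list of copies of $\widetilde U$. The control variable selects a location and either a stored or a fresh copy. It receives the value and any derivatives of that copy at that location, is updated by a fixed kernel, and decides which copies to keep. Reports are functions of the control variable. We prove Theorems 2.1(ii) and 2.2(ii) for this larger class.

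## 3 An exact sampler

Normalise $U(0)=0$. We will factorise $e^{-U}=gh$, where $g$ has a non-negative unbiased estimator and $h$ is bounded above and away from zero. We then estimate the whole function $h$ and remove the negative part of that estimate.

### 3.1 Factorising the target

As in Chen et al. (2026), differences of $U$ are estimated along line segments:
$$D(x,x')=(x'-x)\cdot G\big(x+\upsilon(x'-x)\big),\qquad \upsilon\sim\mathrm{Unif}(0,1).$$
This has mean $U(x')-U(x)$. For an integrable random variable $D$ with independent copies $D_l$, the Poisson estimator (see Beskos et al., 2006) is
$$\mathcal R_\iota[D]=\prod_{l=1}^{M}(1-D_l/\iota),\qquad M\sim\mathrm{Poisson}(\iota).$$
It has mean $e^{-\mathbb E D}$, but may be negative.

Let $\Lambda_k=[-k^2,k^2)^d$, with $\Lambda_0=\emptyset$, and let $m(x)=\min\{k:x\in\Lambda_k\}$. A *level-$k$ cube* is a half-open dyadic cube of side $2^{-k}$ contained in $\Lambda_k$. There are $n_k=(2k^22^k)^d$ of them. For $k\ge m(x)$, let $x_k$ be the centre of the level-$k$ cube containing $x$.

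Given $x$, write $m=m(x)$ and $\zeta_m=\exp(m^{3/2})$. Split $D=D(0,x_m)$ into
$$D'=D\,\mathbf 1\{|D|\le\zeta_m\},\qquad D''=D-D',$$
and define
$$g(x)=e^{-\mathbb ED'},\qquad h(x)=e^{-\mathbb ED''}e^{-U(x)+U(x_m)},\qquad \hat g(x)=\mathcal R_{\zeta_m^2}[D'].$$
Then $gh=e^{-U}$, and $\hat g(x)$ is non-negative with mean $g(x)$.

### 3.2 Estimating the whole function $h$

Set $h_k(x)=h(x_k)$ on $\Lambda_k$ and $h_k=1$ elsewhere, so that $h_0\equiv1$. The difference $h_k-h_{k-1}$ vanishes outside $\Lambda_k$ and is constant on each level-$k$ cube $Q$. Taking $x\in Q$ and $m=m(x)$, an unbiased estimator of this constant is
$$H_Q=\begin{cases}\mathcal R_1[D'']-1,&k=m,\\[2pt] \mathcal R_1[D'']\;\mathcal R_1[D(x_m,x_{k-1})]\;\big(\mathcal R_1[D(x_{k-1},x_k)]-1\big),&k>m,\end{cases} \tag{3}$$
where the factors are independent.

We randomise the telescoping sum in the manner of Rhee and Glynn (2015), over both the level of the cube and the size of $H_Q$. Each term also receives a small positive shift.

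Fix $\beta\ge0$, with $\beta=0$ if $a\ge1$; its value is chosen in Appendix A. For $k\ge1$ and $0\le i\le i_k:=\lfloor\beta k\rfloor$, define shifts, thresholds and probabilities by
$$\sigma_{k,i}=e^{-\sqrt k}\,2^{-ia},\qquad u_{k,i}=k^{-2}2^i\sigma_{k,i},\qquad \lambda_{k,i}\propto e^{-\sqrt k}\,2^{-is},\qquad\sum_{k,i}\lambda_{k,i}=1.$$
Let $\mathcal J_{k,i}=(u_{k,i-1},u_{k,i}]$ for $1\le i\le i_k$, and let $\mathcal J_{k,0}$ be the rest of $[0,\infty)$.

Draw $(k,i)$ from $\lambda$ and choose a level-$k$ cube $Q$ uniformly. Let $\bar H$ be the average of $2^i$ independent copies of $H_Q\mathbf 1\{|H_Q|\in\mathcal J_{k,i}\}$. Our estimate of $h$ is the random function
$$F=f_0+\frac{n_k}{\lambda_{k,i}}(\sigma_{k,i}+\bar H)\,\mathbf 1_Q,\qquad f_0=1-\sum_{k',i'}\sigma_{k',i'}\mathbf 1_{\Lambda_{k'}}. \tag{4}$$
The known bounded function $f_0$ compensates for the shifts. Their purpose is that $\sigma_{k,i}+\bar H$ is very rarely negative on a small cube, while the compensation is spread evenly over $\Lambda_k$.

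### 3.3 Removing the sign

Let $\psi$ be the probability density proportional to $\exp(-m(x)^{7/4})$. The sampler repeats independent cycles of Algorithm 1. Its state is the record of the current cycle, and $z_0$ is the empty record.

---

**Algorithm 1: one cycle of the exact sampler**

1. Idle for a $\mathrm{Geometric}(1/2)$ number of steps, supported on $\{1,2,\dots\}$.
2. Draw independent copies $F_1,F_2,\dots$ of (4), and put $S_n=F_1+\dots+F_n$. Stop at $\tau=\min\{n:S_n(x)\ge1\text{ for all }x\}$.
3. Set $A=\int S_\tau\psi$ and draw $X$ from the density $S_\tau\psi/A$.
4. Set $W=A\,\hat g(X)/\psi(X)$ and $L=\lfloor W+\upsilon\rfloor$, where $\upsilon\sim\mathrm{Unif}(0,1)$.
5. Report $X$ at each of the next $L$ steps, and return to $z_0$.

---

The test in step 2 involves only finitely many values. Indeed, $S_n-nf_0$ is a finite combination of indicators of cubes, and $f_0$ is an increasing function of $m(x)$. Converting a weight into repeated reports, as in step 5, follows the idea of Sahu and Zhigljavsky (2003).

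**Proposition 3.1.** *Let $p>p_*(a,d)$, and choose $\beta$ as in Appendix A. For every oracle in $\mathcal O_p$ we have $\mathbb E\tau^{s}<\infty$ and*
$$S_\tau(x)\hat g(x)\ge0,\qquad \mathbb E[S_\tau(x)\hat g(x)]=(\mathbb E\tau)\,e^{-U(x)}\quad\text{for all }x.$$

This is consistent with Jacob and Thiery (2015), because $\mathbb E\tau$ is unknown and depends on the oracle. It does not depend on $x$, which is all that sampling requires.

## 4 Illustrative example: a Gaussian target with rare outliers

Fix a non-zero $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi\ge0$ and $|\nabla\varphi|\le1$. For $j\ge j_0$, let $\mathcal B_j$ be the partition of $[0,1)^d$ into cells of side $r_j=2^{-j}$. For $B\in\mathcal B_j$ with lower corner $x_B$, put $\varphi_B(x)=\varphi((x-x_B)/r_j)$. Given outlier sizes $y_j$ and maximal probabilities $t_j$, consider
$$\widetilde U(x)=\tfrac12|x|^2+\sum_{j\ge j_0}\sum_{B\in\mathcal B_j}\xi_B\,y_jr_j\,\varphi_B(x). \tag{5}$$
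The *marks* $\xi_B\sim\mathrm{Bernoulli}(\theta_B)$ are independent, and
$$\theta\in\Theta=\prod_{j\ge j_0}[0,t_j]^{\mathcal B_j}.$$
We take $U=\mathbb E\widetilde U$ and $G=\nabla\widetilde U$.

The following heuristic explains the threshold. Consider one level and drop the index $j$. Outliers occurring with probability $t$ reduce the mass of a cell by a fraction of order $tyr$. An exact sampler must therefore withhold about $yr$ reports in a cell for each outlier that it sees there. A chain converging at rate $n^{-a}$ has two ways of doing so.

First, it can withhold reports that are correlated with the query. Over the $1/t$ steps between outliers there are at most about $\sum_{n\le1/t}n^{-a}\approx t^{-\alpha}$ of these.

Second, it can remember the outlier for $n$ steps and avoid the cell, which removes about $nr^d$ reports. It then holds such a memory for a fraction $tn$ of the time. This fraction must be at most about $n^{-a}$, so $n\lesssim t^{-1/s}$.

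Together these give
$$yr\lesssim t^{-\alpha}+r^dt^{-1/s}. \tag{6}$$
Choosing $r$ to balance the two terms gives $y\lesssim t^{-1/p_*}$, whereas a $p$th moment allows $y\approx t^{-1/p}$. Appendix B proves (6) up to logarithms.

Algorithm 1 uses both mechanisms. The batches with $i\ge1$ absorb moderate outliers locally, and the stopping rule remembers large ones.

## 5 Discussion

Bounds on stochastic gradients are not needed for exactness. For $d\ge3$, however, even a known sub-Gaussian tail cannot replace them if geometric ergodicity is also required. A general-purpose method must then give up one of these two properties, which supports the decision to accept bias in SGLD and SG-PDMPs.

The results have several limitations. Algorithm 1 attains the optimal exponent, but its constants grow rapidly with $d$ and we do not propose it as a practical competitor. The lower bounds concern convergence of the whole chain, and do not exclude faster convergence of the law of a single report. They use unbounded noise, so they describe an infinite population of data rather than one fixed finite dataset.

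We have not settled the boundary case $p=p_*$, or geometric ergodicity under sub-Gaussian noise when $d\le2$. It would also be useful to know how the threshold changes when data can be stored and the individual functions $\widetilde U$ have controlled higher derivatives.

## A Proofs of Proposition 3.1 and Theorems 2.1(i) and 2.2(i)

Constants $C$ may depend on the oracle and on the fixed parameters, and may change between lines. We use three classical facts, for $s>1$.

- **(F1)** If the steps of a random walk have finite positive mean and their negative parts have finite $s$th moment, then the first passage time above any fixed level has finite $s$th moment (Gut, 2009, Theorem 3.3.1).
- **(F2)** If the steps of a random walk and a stopping time both have finite absolute $s$th moment, then so does the stopped sum (Gut, 2009, Theorem 1.5.2).
- **(F3)** Consider two independent renewal processes, each undelayed or stationary, with a common aperiodic inter-arrival law of finite $s$th moment. Their first simultaneous renewal has finite moment of order $s-1$ (Pitman, 1974; Lindvall, 1979).

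### A.1 Choice of $\beta$

Fix $q\in(p_*,p)$. Since $\alpha\le1/s$, we have $q>p_*\ge s$. Choose $\beta\ge0$ such that
$$q+\beta\alpha(q-s)>ds,\qquad \beta(1-\alpha q)<q. \tag{7}$$
If $q>ds$, take $\beta=0$. This covers $a\ge1$, where $p_*=ds$.

Otherwise $\alpha>0$. If $\alpha q\ge1$, any sufficiently large $\beta$ works. If $\alpha q<1$, a solution exists when $(ds-q)(1-\alpha q)<\alpha q(q-s)$. This rearranges to $d<q\{1/s+(d-1)\alpha\}$, which is the assumption $q>p_*$.

### A.2 The elementary estimators

**Lemma A.1.** *If $\|D\|_q\le\delta$, then $\|\mathcal R_1[D]-1\|_q\le C_{q,\delta}\|D\|_q$. If $|D|\le\zeta$ with $\zeta\ge1$, then $\mathcal R_{\zeta^2}[D]\ge0$ and $\mathbb E\,\mathcal R_{\zeta^2}[D]^s\le C_se^{-s\mathbb ED}$.*

*Proof.* Condition on $M$ and expand the product. By independence and Minkowski's inequality, the conditional $L^q$ norm of $\mathcal R_1[D]-1$ is at most
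$$(1+\|D\|_q)^M-1\le M(1+\delta)^M\|D\|_q.$$
Averaging over $M$ gives the first claim. For the second, all factors are non-negative and
$$\mathbb E\,\mathcal R_{\zeta^2}[D]^s=\exp\big(\zeta^2\,\mathbb E[(1-D/\zeta^2)^s-1]\big).$$
Now use $(1-v)^s\le1-sv+C_sv^2$ for $|v|\le1$. ∎

**Lemma A.2.** *The function $h$ is bounded above and away from zero, and $h_k\to h$ uniformly. For every level-$k$ cube $Q$,*
$$\|H_Q\|_q\le Ck^C2^{-k}. \tag{8}$$

*Proof.* By (1), $\|D(x,x')\|_p\le Cm^C|x-x'|$ for $x,x'\in\Lambda_m$. Hence
$$\|D''\|_q^q\le Cm^C\zeta_m^{q-p}\le C2^{-mq}.$$
It follows that $|\log h(x)|\le Cm^C2^{-m}$, where $m=m(x)$, and this is bounded.

For $k>m$ we also have $\|D(x_m,x_{k-1})\|_q\le Cm^C2^{-m}$ and $\|D(x_{k-1},x_k)\|_q\le Cm^C2^{-k}$. Applying Lemma A.1 to the independent factors in (3) gives (8).

Consequently $\sup|h_k-h_{k-1}|$ is summable. Since $U$ is continuous, $h_k\to h$ pointwise, and so the convergence is uniform. ∎

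### A.3 Moments of the random function

Let $Y=(n_k/\lambda_{k,i})(|\bar H|-\sigma_{k,i})_+$, so that $F\ge f_0-Y$ everywhere.

**Lemma A.3.** *For each $x$, $F(x)$ is integrable with mean $h(x)$. The variables $Y$ and $\int|F|\psi$, and the number of queries used by $F$, have finite $s$th moments.*

*Proof.* For each $k$, the sets $\mathcal J_{k,i}$ partition $[0,\infty)$. Thus
$$\mathbb EF=f_0+\sum_{k,i}\sigma_{k,i}\mathbf 1_{\Lambda_k}+\sum_k(h_k-h_{k-1})=h,$$
with absolute integrability by (8).

Given $(k,i,Q)$, the number of queries is Poisson with mean at most $3\cdot2^i$. Its unconditional $s$th moment is at most $C\sum_{k,i}\lambda_{k,i}2^{is}<\infty$.

Next let $e_{k,i}=\max_Q\mathbb E[(|\bar H|-\sigma_{k,i})_+^s\mid k,i,Q]$. Then
$$\mathbb EY^s\le\sum_{k,i}\lambda_{k,i}^{-a}\,n_k^s\,e_{k,i}. \tag{9}$$
Note that $u_{k,i}=2^{i\alpha+o(k)}$ uniformly in $i\le i_k$.

*Terms with $i=0$.* As $u_{k,0}\le\sigma_{k,0}$, only values $|H_Q|>u_{k,i_k}$ contribute. By (8),
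$$e_{k,0}\le u_{k,i_k}^{s-q}\max_Q\mathbb E|H_Q|^q\le 2^{-k\{q+\beta\alpha(q-s)\}+o(k)}.$$
Since $\lambda_{k,0}^{-a}n_k^s=2^{kds+o(k)}$, these terms are summable by the first inequality in (7).

*Terms with $i\ge1$.* Let $M'$ count the members of the batch whose absolute value lies in $\mathcal J_{k,i}$. Then
$$|\bar H|\le2^{-i}u_{k,i}M'=\sigma_{k,i}M'/k^2.$$
The variable $M'$ is binomial, with mean at most
$$2^iu_{k,i-1}^{-q}\,\mathbb E|H_Q|^q\le2^{i(1-\alpha q)-kq+o(k)}.$$
By the second inequality in (7), this is bounded uniformly in $k$ and $i\le\beta k$. Therefore
$$e_{k,i}\le\max_Q\mathbb E[(M')^s;\,M'>k^2]\le e^{-k^2}\max_Q\mathbb E[(M')^se^{M'}]\le Ce^{-k^2}.$$
As $\lambda_{k,i}^{-a}n_k^s=2^{O(k)}$, these terms are summable too. So (9) is finite.

Finally, $\psi$ is bounded and $|\sigma_{k,i}+\bar H|\le2\sigma_{k,i}+(|\bar H|-\sigma_{k,i})_+$. Hence
$$\int|F|\psi\le C+Ck^{2d}\sigma_{k,i}/\lambda_{k,i}+Y.$$
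The middle term has finite $s$th moment because $\lambda_{k,i}^{-a}\sigma_{k,i}^s=Ce^{-\sqrt k}$. ∎

### A.4 Proof of Proposition 3.1

Let $F^K$ equal $F$ if the selected level satisfies $k\le K$, and $f_0$ otherwise. Then $F\ge F^K-Y\mathbf 1\{k>K\}$, and
$$\mathbb EF^K=h_K-\sum_{k>K}\sum_i\sigma_{k,i}\mathbf 1_{\Lambda_k}\longrightarrow h$$
uniformly as $K\to\infty$. By Lemmas A.2 and A.3, we can fix $K$ with
$$\inf_x\mathbb EF^K(x)>\mathbb E[Y;\,k>K].$$

The function $F^K-f_0$ is an integrable random element of a finite-dimensional space. Its averages therefore converge in $L^1$ for the supremum norm. It follows that $\mathbb E\inf_xS_\ell(x)>0$ for some integer $\ell$.

The variables $\chi_l=\inf_x\{S_{l\ell}(x)-S_{(l-1)\ell}(x)\}$ are independent and identically distributed with positive mean. They are at most $\ell$, because $f_0\le1$ and $F-f_0$ has bounded support. Their negative parts have finite $s$th moment by Lemma A.3. Since
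$$\tau\le\ell\min\{n:\chi_1+\dots+\chi_n>1\},$$
(F1) gives $\mathbb E\tau^s<\infty$.

Wald's identity now gives $\mathbb ES_\tau(x)=(\mathbb E\tau)h(x)$ for each $x$. Multiplying by the independent estimator $\hat g(x)$ completes the proof. ∎

### A.5 Proofs of Theorems 2.1(i) and 2.2(i)

For measurable $f\ge0$, Proposition 3.1 gives
$$\mathbb E[Lf(X)]=\mathbb E[Wf(X)]=\mathbb E\int S_\tau\,g\,f=(\mathbb E\tau)\int e^{-U}f. \tag{10}$$

We check that the length of a cycle has finite $s$th moment. By (F2) and Lemma A.3, this holds for the number of queries in step 2, and also $\mathbb EA^s<\infty$.

By (1) and Lemma A.2, $g(x)\le Ce^{-c(m(x)-1)^2}$, so $g/\psi$ is bounded. Lemma A.1 then gives $\mathbb EW^s\le C\,\mathbb EA^s$, and hence $\mathbb EL^s<\infty$.

Step 4 makes a Poisson number of queries with mean $\zeta_{m(X)}^2$. Since $A\ge1$,
$$\mathbb E\zeta_{m(X)}^{2s}\le\mathbb E\int S_\tau(x)\psi(x)\zeta_{m(x)}^{2s}\,\mathrm dx\le C\sum_m m^{2d}e^{-m^{7/4}+2sm^{3/2}}<\infty.$$

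Thus the return time to $z_0$ has finite $s$th moment, and step 1 makes it aperiodic. The normalised expected occupation measure $\mu$ of a cycle is invariant. By (10), reports have positive probability under $\mu$ and have conditional law $\pi$.

Run two independent copies of the chain, one started from $\mu$ and the other from $z_0$ or from $\mu$. Merge them when they first visit $z_0$ together. By (F3), this time has finite moment of order $a$. The coupling inequality bounds both terms of (2) by $O(n^{-a})$, which proves Theorem 2.1(i).

When $\beta=0$, only $i=0$ occurs and Algorithm 1 depends on $d$ alone. Condition (7) then holds whenever $q>d(1+a)$. This proves Theorem 2.2(i). ∎

## B Proofs of Theorems 2.1(ii) and 2.2(ii)

### B.1 Parameters of the example

We use the family (5), with two choices of parameters.

*Polynomial case.* Suppose $p<p_*(a,d)$. By decreasing $a$ slightly if necessary, we may assume $a\ne1$. Put
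$$\rho_0(n)=(1+n)^{-a},\qquad\kappa=\frac{d}{1/s-\alpha},\qquad t_j=r_j^\kappa,\qquad y_j=j^3t_j^{-\alpha}/r_j=j^3t_j^{-1/p_*}.$$
Then $\sum_jy_jt_j^{1/p}<\infty$ and $\kappa>d$. Moreover, $\kappa(1-\alpha)$ equals $ds/a$ if $a<1$ and $ds$ if $a>1$, so it exceeds $2$.

*Sub-Gaussian case.* Choose $\kappa\in(2,\gamma d)$ and put
$$\rho_0(n)=e^{-n^\gamma},\qquad t_j=\exp(-2^{j\kappa}),\qquad y_j=j/r_j.$$
A $\mathrm{Bernoulli}(\theta)$ variable with $\theta\le t_j$ has sub-Gaussian Orlicz norm at most $2^{-j\kappa/2}$, and $\sum_jy_j2^{-j\kappa/2}<\infty$.

In both cases,
$$\sum_jt_jy_j/r_j<\infty,\qquad \sum_jt_jr_j^{-d}<\infty.$$
The second sum shows that almost surely only finitely many marks are non-zero. Each point lies in at most one cell per level. So for large $j_0$, the triangle inequality gives the Hessian and noise bounds in the theorems, for all $\theta\in\Theta$.

The density of $\pi$ on the unit cube is bounded above and away from zero, uniformly in $\theta$. We may also assume that $t_j\le1/2$ and $\pi(B)\le1/2$ for every cell.

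Suppose, for a contradiction, that some sampler, possibly with storage, is exact at rate $\rho_0$ for every $\theta\in\Theta$.

### B.2 Making the rate uniform

Give $\Theta$ its compact product topology. Let $\Theta_K$ be the set of $\theta$ for which $\Delta_\theta(n)\le K\rho_0(n)$ for all $n\ge0$ and the stationary probability of a report is at least $1/K$. The sets $\Theta_K$, $K\in\mathbb N$, cover $\Theta$.

Each $\Theta_K$ is closed. To see this, let $\theta'\to\theta$ with $\theta'\in\Theta_K$. Then
$$\sup_z\|P_{\theta'}(z,\cdot)-P_\theta(z,\cdot)\|\le\sum_B|\theta'_B-\theta_B|\to0.$$
For each $n$, this gives $\limsup\|\mu_{\theta'}-\mu_\theta\|\le K\rho_0(n)+\Delta_\theta(n)$. Hence $\mu_{\theta'}\to\mu_\theta$ and $\Delta_{\theta'}(n)\to\Delta_\theta(n)$, so $\theta\in\Theta_K$.

By Baire's theorem, some $\Theta_K$ contains a non-empty basic open set. Such a set restricts only finitely many coordinates. Fix a point in it. For every large $j$, we can vary the level-$j$ coordinates freely, keeping the others fixed, without leaving $\Theta_K$.

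Fix such a level and drop the index $j$. From now on $\theta$ ranges over $[t/2,t]^{\mathcal B}$, and constants $c,C$ depend on neither $j$ nor $\theta$.

Write $\delta_n(z)=\|P^n(z,\cdot)-\mu\|$. Invariance of $\mu$ and convexity give
$$\delta_{n+1}\le\delta_n,\qquad\delta_{n+k}\le P^k\delta_n. \tag{11}$$
With $n'=\lfloor n/2\rfloor$, it follows that $\mathbb E\delta_n(Z_m)\le\mathbb E\delta_{n'}(Z_{m+n-n'})\le\Delta(n')$. So for $\rho(n)=K\rho_0(\lfloor n/2\rfloor)$,
$$\sup_m\mathbb E\delta_n(Z_m)\le\rho(n),\qquad\mu(\delta_n)\le\rho(n). \tag{12}$$
Set
$$T=\lceil1/t\rceil,\qquad\Gamma=\sum_{n=0}^{2T}\rho(n).$$

### B.3 Exactness forces a response to outliers

Let $A_m^B$ be the event that step $m$ evaluates a copy of $\widetilde U$ in the cell $B\in\mathcal B$, and that this copy has not been evaluated in $B$ before. For fixed $m$ these events are disjoint. On $A_m^B$, let $I_m$ be the mark $\xi_B$ of that copy. If none of these events occurs, let $I_m=0$.

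Call the sequence of control variables and inspected marks the *record*. Given the past record, $I_m$ is $\mathrm{Bernoulli}(\theta_B)$ on $A_m^B$. No other conditional law in the record depends on $\theta$.

We first select cells that are not inspected too often. Put
$$\nu_B(\theta)=T^{-1}\sum_{m<2T}\mathbb P(A_m^B),$$
so that $\sum_B\nu_B\le2$. The set $\mathcal G=\{B:\nu_B(t,\dots,t)\le4r^d\}$ contains at least $r^{-d}/2$ cells. Over $2T$ steps, the likelihood ratio of the record under $\theta$ relative to $(t,\dots,t)$ is at most $(1-t)^{-2T}\le C$. Therefore
$$\nu_B(\theta)\le Cr^d\qquad\text{for all }B\in\mathcal G\text{ and all }\theta. \tag{13}$$

Define
$$f_B(Z_i)=\pi(B)\mathbf 1\{X_i\ne\dagger\}-\mathbf 1\{X_i\in B\}.$$
Exactness gives $\mu(f_B)=0$. The range of $f_B$ has length at most one, $f_B\le Cr^d$, and $\sum_B|f_B|\le2$.

Below, sums over $(m,i)$ run over $T<i\le2T$ and $0\le m<i$. For a set $J$ of lags, put
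$$R(J)=\sum_{B\in\mathcal G}\Bigg(\frac1{tT}\sum_{(m,i):\,i-m\in J}\mathbb E\big[\mathbf 1_{A_m^B}\,I_m\,f_B(Z_i)\big]\Bigg)_+.$$
This quantity is subadditive in $J$. It measures the number of reports withheld per outlier at those lags.

**Lemma B.1.** *For all large $j$, we have $c\,yr\le\Gamma+\sup_\theta R([1,2T])$.*

*Proof.* Let $e_B(\theta)=T^{-1}\sum_{i=T+1}^{2T}\mathbb Ef_B(Z_i)$. By (12), $\sum_B|e_B|\le4\rho(T)$. Let $b$ be the average probability of a report over the same steps. Then $b\ge1/K-\rho(T)\ge c$ for large $j$.

Write $\partial_B=\partial/\partial\theta_B$. Differentiating both $f_B$ and the law of the record gives
$$\partial_Be_B=b\,\partial_B\pi(B)+\Psi_B,$$
where
$$\Psi_B=\frac{1}{\theta_B(1-\theta_B)T}\sum_{(m,i)}\mathbb E\big[\mathbf 1_{A_m^B}(I_m-\theta_B)f_B(Z_i)\big].$$
From (5),
$$-\partial_B\pi(B)=yr\,\pi(\varphi_B)\{1-\pi(B)\}\ge c\,yr^{d+1}.$$

We integrate by parts in $\theta$, as in the proof of the van Trees inequality (Gill and Levit, 1995). Let $\langle\cdot\rangle$ denote the uniform average over $[t/2,t]^{\mathcal B}$, and put
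$$\omega_B=(\theta_B-t/2)(t-\theta_B)/t^2.$$
This weight vanishes at both endpoints, and satisfies $0\le\omega_B\le1$, $\langle\omega_B\rangle=1/24$ and $|\partial_B\omega_B|\le1/(2t)$. Hence
$$\Big|\sum_{B\in\mathcal G}\langle\omega_B\,\partial_Be_B\rangle\Big|=\Big|\sum_{B\in\mathcal G}\langle e_B\,\partial_B\omega_B\rangle\Big|\le\frac{2\rho(T)}t\le2\Gamma.$$
Since $|\mathcal G|\ge r^{-d}/2$, we obtain
$$c\,yr\le2\Gamma+\sup_\theta\sum_{B\in\mathcal G}(\Psi_B)_+.$$

By the Markov property,
$$\big|\mathbb E[\mathbf 1_{A_m^B}f_B(Z_i)]\big|\le\mathbb E[\mathbf 1_{A_m^B}\delta_{i-m}(Z_m)].$$
So the terms of $\Psi_B$ that come from $-\theta_B$ have absolute values summing, over $B$, to at most $2\Gamma$. The terms that come from $I_m$ contribute at most $4R([1,2T])$, because $\theta_B(1-\theta_B)\ge t/4$. ∎

### B.4 Mixing limits the response

**Lemma B.2.** *For $n\ge1$,*
$$R([1,n])\le Cnr^d,\qquad R((n,2T])\le t^{-1}\sum_{k\ge n}\rho(k). \tag{14}$$
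*In the polynomial case, for $1\le n<T$,*
$$R((2n,4n])\le C\big(\Gamma+r^dt^{-1}n^{-a}\log T\big). \tag{15}$$

*Proof.* The first bound in (14) follows from $f_B\le Cr^d$ and $\mathbb EI_m\le t$. For the second, condition on the history up to $Z_{m+1}$. The conditional mean of $f_B(Z_i)$ is at most $\delta_{i-m-1}(Z_{m+1})$, and (12) applies.

For (15), fix $m$ and $B$. Let $V$ be the sum of $f_B(Z_i)$ over $i\in(T,2T]\cap(m+2n,m+4n]$, and let $V^*$ be the corresponding sum for a stationary chain. Then $V\le Cnr^d$, $\mathbb EV^*=0$, and
$$\operatorname{Var}V^*\le v_B:=4n\sum_{k=0}^{2n}\mu(|f_B|\,\delta_k).$$
By (12), $\sum_Bv_B\le8n\Gamma$.

Given the history up to $Z_{m+1}$, we can couple $V$ and $V^*$ so that they differ with probability at most $\delta:=\delta_{2n}(Z_{m+1})$. The conditional mean of $V$ is therefore
$$\mathbb E[V-V^*;\,V\ne V^*]\le Cnr^d\delta+\sqrt{v_B\,\delta}.$$
Put
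$$\eta=\frac1{tT}\sum_{m<2T}\mathbb E[I_m\,\delta_{2n}(Z_{m+1})].$$
Multiply the conditional bound by $\mathbf 1_{A_m^B}I_m/(tT)$, take expectations, and sum over $m$ and $B\in\mathcal G$. By Cauchy–Schwarz and (13),
$$R((2n,4n])\le Cnr^d\eta+\Big(\eta\sum_{B\in\mathcal G}\nu_Bv_B\Big)^{1/2}\le C(nr^d\eta+\Gamma). \tag{16}$$

It remains to bound $\eta$. For each $i\in[m+1,m+n]$, (11) gives
$$\mathbb E[I_m\delta_{2n}(Z_{m+1})]\le\mathbb E[I_m\delta_n(Z_i)].$$
Sum over these $i$ and over $m<2T$. With $M_i=\sum_{m=(i-n)_+}^{i-1}I_m$, this yields
$$ntT\eta\le\sum_{i=1}^{3T}\mathbb E[M_i\,\delta_n(Z_i)].$$

Given the past record, each $I_m$ equals one with probability at most $t$. Also $nt\le1$, so $\mathbb Ee^{M_i}\le e^2$. Splitting according to whether $M_i$ exceeds $s\log T$, and using $M_i\le n$, we find
$$\mathbb E[M_i\delta_n(Z_i)]\le s\rho(n)\log T+e^2nT^{-s}\le Cn^{-a}\log T.$$
Thus $n\eta\le Ct^{-1}n^{-a}\log T$. Substituting into (16) proves (15). ∎

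### B.5 Completion of the proofs

In the polynomial case, take $n_0=\lceil t^{-1/s}\rceil$. Cover $[1,2T]$ by $[1,2n_0]$ and $O(\log T)$ blocks $(2n,4n]$, with $n=n_0,2n_0,4n_0,\dots$ and $n<T$. Since $t^{-1}n_0^{-a}\le t^{-1/s}$, Lemmas B.1 and B.2 give
$$yr\le C(\log T)^2\big(\Gamma+r^dt^{-1/s}\big).$$
As $a\neq1$, we have $\Gamma\le Ct^{-\alpha}$. The choice of $\kappa$ gives $r^dt^{-1/s}=t^{-\alpha}$ and $\log T\le Cj$. Hence $yr\le Cj^2t^{-\alpha}$. But $yr=j^3t^{-\alpha}$, which is a contradiction for large $j$. This proves Theorem 2.1(ii).

In the sub-Gaussian case, $\Gamma\le C$. Lemma B.1 and (14), with $n=r^{-d}=2^{jd}$, give
$$j=yr\le C+C\exp(2^{j\kappa})\sum_{k\ge2^{jd}}\exp(-\lfloor k/2\rfloor^\gamma).$$
The last term tends to zero because $\kappa<\gamma d$. This is again a contradiction for large $j$, and proves Theorem 2.2(ii). ∎
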